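# Beyond Sequential Rejection: Exact Optimal Multi-Draft Speculative Sampling through Credal Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-draft speculative sampling asks for a token that follows a target distribution exactly and lies among $n$ drafted tokens as often as possible. The best verifier solves a transport problem with exponentially many variables. Its value is understood, but existing fast verifiers are suboptimal, approximate, or tied to a modified drafter. We give an exactly optimal verifier whose cost is nearly linear in the vocabulary size $K$, for drafts sampled with or without replacement. We treat the laws obtainable by selecting a draft as a credal set, reduce its constraints to a nested chain, and represent each member as an integral over the cuts of one contour. For independent drafts, the verifier uses $O(K\log(Kn))$ arithmetic operations. For drafts sampled successively without replacement, it uses $K\cdot\mathrm{poly}(n,L)$ expected bit operations on $L$-bit inputs. It remains exactly lossless and exactly optimal in this model, although the optimal acceptance rate can have exponentially many digits.

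## 1 INTRODUCTION

Speculative sampling accelerates a language model by letting a cheaper model propose its tokens (Leviathan et al., 2023; Chen et al., 2023). In the multi-draft version, a drafter uses a distribution $q$ to propose a set $S$ of candidates for one position. A verifier must then output a token $Y$ with exactly the target law $p$. Computation is saved when $Y\in S$, so the verifier should maximise the probability of this event.

Sun et al. (2023) identified the optimal verifier with a linear program whose size is exponential in the number of drafts. Hu et al. (2025) showed how to compute its *value*. They found that drafting without replacement gives higher values than independent drafting, and that existing verifiers fall short in both cases. Thomas and Pal (2025) approach the optimum by convex minimisation when the drafts are i.i.d. This leaves the following question: *Can the optimum be attained exactly, with or without replacement, in time nearly linear in the vocabulary?*

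Our answer has a parallel in conformal uncertainty quantification. Chau et al. (2026) reduce the $2^K$ constraints of a conformal credal set to a nested chain, and then compute by sorting and integrating along the cuts of a contour. A drafter also defines a credal set, consisting of the laws obtainable by selecting one of its drafts. Its focal sets are not nested. For the standard drafters, however, membership can still be tested on one chain, and every member is an integral along the cuts of a contour. A verifier only needs to sample one cut.

Sampling without replacement creates two further obstacles. Drawing a token changes the chances of all later drafts, so tokens of equal priority cannot be treated symmetrically. Also, the probabilities that define the optimal rule can be too long to write down.

**Contributions.** The paper has four results.

**First**, we give a tournament of logarithmic depth that selects within any block of tokens exactly in proportion to $q$, despite dependence between drafts (Proposition 3.2).

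**Second**, we represent every achievable selection law by a contour computable in $O(K\log K)$ operations (Theorem 3.3).

**Third**, we obtain an optimal verifier that evaluates only $K+2\lceil\log_2K\rceil$ hitting probabilities (Theorem 3.4). It applies to every drafter whose optimal value can always be found by sorting likelihood ratios (Proposition 3.5).

**Fourth**, for successive sampling without replacement, we implement this verifier from fair random bits with no error (Theorem 3.7).

## 2 PRELIMINARIES

**Notation.** The vocabulary is $\mathcal Y=\{1,\dots,K\}$, and $p,q$ are probability vectors with $q_{\min}:=\min_iq_i>0$. For a vector $w$, write $w(A)=\sum_{i\in A}w_i$. Set $F_j=\{1,\dots,j\}$ and $F_0=\emptyset$.

### 2.1 Multi-draft verification

A *drafter* is the law of a random nonempty set $S\subseteq\mathcal Y$. We consider three examples, with $n\le K$ in the last two.

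- **Independent sampling:** $S$ is the set of values of $n$ i.i.d. draws from $q$.
- **Successive sampling:** $n$ tokens are drawn in turn, each from $q$ renormalised on the tokens not yet drawn. This is the usual sampling without replacement, also known as Gumbel-top-$n$ sampling.
- **Rejective sampling:** $\mathbb P(S=W)\propto\prod_{i\in W}q_i$ over sets $W$ of size $n$.

**Definition 2.1 (Verifiers and selection rules).** A *verifier* is a randomised map from the drafts to a token $Y$ with law $p$. Its acceptance rate is $\mathbb P(Y\in S)$, and $\alpha^\star$ is the largest such rate. A *selection rule* either returns an element of $S$ or declines. Its *law* is the vector $r_i=\mathbb P(\text{the rule returns }i)$.

A selection rule with $r\le p$ yields a verifier: when the rule declines, sample from $(p-r)/(1-r(\mathcal Y))$. The output has law $p$, and the acceptance rate is at least $r(\mathcal Y)$.

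### 2.2 The credal set of a drafter

The hitting probability
$$\overline{\mathbb P}(A):=\mathbb P(S\cap A\neq\emptyset)$$
is an upper probability (Dempster, 1967). Every selection law satisfies $r(A)\le\overline{\mathbb P}(A)$ for all $A$. The probability vectors satisfying these constraints form its *core*. Splitting the event $Y\in S$ according to whether $Y\in A$ gives
$$\alpha^\star\le\overline{\mathbb P}(A)+p(\mathcal Y\setminus A)\qquad\text{for every }A\subseteq\mathcal Y.\tag{1}$$

For disjoint $A$ and $I\ne\emptyset$, define the slope
$$s(I\mid A):=\frac{\overline{\mathbb P}(A\cup I)-\overline{\mathbb P}(A)}{q(I)}=\frac{\mathbb P(S\cap A=\emptyset,\ S\cap I\ne\emptyset)}{q(I)}.$$

**Definition 2.2 (Concave drafter).** A drafter is *concave* if $s(\{x\}\mid A)\ge s(\{y\}\mid A\cup\{x\})$ for every $A$ and all distinct $x,y\notin A$.

This is the conjugate form of the $q$-convexity of Hu et al. (2025). It says that the slopes of successive tokens are nonincreasing along every ordering. Averaging these slopes gives, for pairwise disjoint $A,X,X'$ with $X,X'$ nonempty,
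$$s(X\mid A)\ \ge\ s(X\cup X'\mid A)\ \ge\ s(X'\mid A\cup X).\tag{2}$$

## 3 FROM NESTED CORES TO OPTIMAL VERIFIERS

All proofs are in Appendices A and B.

### 3.1 The standard drafters are concave

Hu et al. (2025) state concavity for sampling with and without replacement. We need a quantitative form for successive sampling, and give direct proofs for all three drafters.

**Proposition 3.1 (Concavity).** Independent, successive and rejective sampling are concave. For successive sampling with $2\le n\le K-|A|$ and distinct $x,y\notin A$,
$$s(\{x\}\mid A)-s(\{y\}\mid A\cup\{x\})\ge q_{\min}^{\,n}.\tag{3}$$

### 3.2 Proportional selection within a block

Suppose that $S$ misses a set $A$ of higher-priority tokens and meets a block $I$. We want to return each $i\in I$ with probability proportional to $q_i$. For independent drafts, the first draft in $I$ has this property. Without replacement it generally does not (Section 5). The following tournament removes the bias.

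**Procedure $\mathrm{Select}(A,I)$**, called when $S\cap A=\emptyset$ and $S\cap I\neq\emptyset$.

1. If $I=\{i\}$, return $i$.
2. Split $I$ by a fixed rule into halves $X,X'$ whose sizes differ by at most one. By (2), there is $\theta\in[0,1]$ with
$$\theta\,s(X\mid A)+(1-\theta)\,s(X\mid A\cup X')=s(I\mid A).\tag{4}$$
3. Toss a fresh coin. Set $(I_1,I_2)=(X,X')$ with probability $\theta$, and $(I_1,I_2)=(X',X)$ otherwise.
4. If $S\cap I_1\ne\emptyset$, call $\mathrm{Select}(A,I_1)$. Otherwise call $\mathrm{Select}(A\cup I_1,I_2)$.

The coin is tossed even when only one half contains a draft, because it determines the first argument of the next call.

**Proposition 3.2 (Proportional selection).** For a concave drafter, the procedure returns an element of $S\cap I$. For each $i\in I$,
$$\mathbb P\bigl(S\cap A=\emptyset,\ S\cap I\neq\emptyset,\ \mathrm{Select}(A,I)=i\bigr)=q_i\,s(I\mid A).$$

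### 3.3 Selection laws are integrals along a contour

Fix an ordering of the tokens. Put $B_j=\overline{\mathbb P}(F_j)$ and
$$s_{ab}=\frac{B_b-B_a}{q(F_b)-q(F_a)}\quad(0\le a<b\le K),\qquad s_{a\infty}=0.$$
A set $C\subseteq\mathcal Y$ divides the tokens into blocks $(a,b]$, where $a<b$ are consecutive elements of $C\cup\{0,\infty\}$. It defines a selection rule.

**Rule $C$.** Find the block $(a,b]$ containing $\min S$. Decline if $b=\infty$, and otherwise run $\mathrm{Select}(F_a,(a,b])$.

By Proposition 3.2, this rule has law
$$v^C_i=q_i\,s_{ab}\qquad\text{for }i\text{ in the block }(a,b].\tag{5}$$
A nested family of these rules suffices to produce any selection law.

**Theorem 3.3 (Nested representation).** Let the drafter be concave. Let $r\ge0$, and order the tokens so that $r_1/q_1\ge\dots\ge r_K/q_K$. The following are equivalent.

1. The vector $r$ is the law of a selection rule.
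2. The chain constraints $r(F_j)\le B_j$ hold for $j=1,\dots,K$.
3. There is a contour $\pi\in[0,1]^K$ whose cuts $C_t=\{j:\pi_j>t\}$ satisfy
$$r=\int_0^1v^{C_t}\,dt.\tag{6}$$

Given $r$, $q$ and $B_1,\dots,B_K$, the contour can be computed in $O(K\log K)$ arithmetic operations.

### 3.4 The optimal verifier

The verifier first finds an optimal selection law and then samples a cut of its contour.

1. Sort the tokens so that $p_1/q_1\ge\dots\ge p_K/q_K$, and compute $B_1,\dots,B_K$.
2. Starting from $R_0=0$, set
$$r_j=\min\{p_j,\ B_j-R_{j-1}\},\qquad R_j=R_{j-1}+r_j.\tag{7}$$
3. Compute the contour $\pi$ of $r$ from Theorem 3.3.
4. Draw $U\sim\mathrm{Unif}(0,1)$ and apply Rule $C_U$.
5. If the rule declines, sample from $(p-r)/(1-R_K)$.

**Theorem 3.4 (Optimal verification).** For every concave drafter and every $p$, the output has law $p$, and
$$\mathbb P(Y\in S)=\alpha^\star=\min_{0\le j\le K}\{B_j+p(\mathcal Y\setminus F_j)\}.\tag{8}$$
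Given $S$, the verifier uses $O(K\log K)$ arithmetic operations, the $K$ values $B_j$, and at most $2\lceil\log_2K\rceil$ further values of $\overline{\mathbb P}$. Including these evaluations, it costs $O(K\log(Kn))$ operations for independent sampling and $O(K(n+\log K))$ for rejective sampling.

The construction also allows extra tokens outside $\mathcal Y$ that are never drafted or always drafted. Leave them to the residual in step 5. The total target mass of the always-drafted tokens is then added to both (1) and (8). This covers truncated draft distributions and drafters that always include their top tokens.

Concavity is exactly the condition under which the likelihood-ratio chain is sufficient.

**Proposition 3.5 (Converse).** If a drafter is not concave, there is a target $p$ for which $\alpha^\star$ is strictly smaller than the minimum in (8).

### 3.5 Successive sampling: exactness in finite precision

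For successive sampling, evaluating $\overline{\mathbb P}$ in exact rational arithmetic is not an option.

**Proposition 3.6 (Long optimal values).** For successive sampling, there are instances in which $p$ and $q$ have common denominator $2^{K-1}$, but the reduced denominator of $\alpha^\star$ has $2^{\Omega(K)}$ digits.

The verifier only needs to compare its thresholds with random numbers. We prove a maximum principle showing that the contour is stable under perturbations. Each comparison can therefore be decided by computing digits on demand.

**Theorem 3.7 (Exact verification without replacement).** Let $p,q$ be rational with a common denominator at most $2^L$. Let $S$ be obtained by successive sampling, with $2\le n\le K$. There is an algorithm using fair random bits whose output satisfies $Y\sim p$ and $\mathbb P(Y\in S)=\alpha^\star$ exactly. Its expected number of bit operations, over the drafts and its own randomness, is $K\cdot\mathrm{poly}(n,L)$.

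The omitted case $n=1$ is ordinary speculative sampling.

## 4 RELATED WORK

**Optimal multi-draft verification.** Sun et al. (2023) introduced the transport formulation and a fast $(1-1/e)$-approximation for i.i.d. drafts. Khisti et al. (2025) decomposed optimal verification into a selection step and a single-draft step. Hu et al. (2025) proved that the best bound in (1) is tight, introduced $q$-convexity, and obtained the value in (8). Thomas and Pal (2025) used polymatroids and convex minimisation to approximate the optimal rule for i.i.d. drafts to any accuracy. To our knowledge, no earlier verifier attains (8) exactly in nearly linear time for general $n$, for either independent or successive sampling.

**Other verifiers.** Recursive rejection sampling examines the drafts one at a time (Miao et al., 2024; Jeon et al., 2024). The greedy drafter of Hu et al. (2025), also used by Weng et al. (2026), makes the transport problem tractable by fixing all but one draft. Thomas et al. (2026) study verification across several positions. Bullo et al. (2026) use rank-based selection for Gaussian drafts.

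**Credal geometry and decomposition.** The credal viewpoint follows Chau et al. (2026), who also use a nested chain and an integral along cuts, and whose cores come from possibility measures. For independent drafts, the chain criterion is a form of Border's (1991) theorem, and the vectors (5) correspond to the ironed extreme points of Kleiner et al. (2021). Our computation of the contour is a weighted version of the peeling procedures of Yasutake et al. (2011) and Suehiro et al. (2012) for cardinality-based polytopes. In those settings, symmetry realises the ironed vectors. Proposition 3.2 realises them without symmetry. General polymatroid algorithms (Grötschel et al., 1988) give decompositions in polynomial time, but they are not nearly linear and assume an exact value oracle.

**Exact sampling.** Deciding random comparisons by successive refinement is classical (Devroye, 1986). The quadrature in Appendix B is a standard exponential-sum approximation (Beylkin and Monzón, 2010).

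## 5 WHAT DOES THE CONTOUR LOOK LIKE?

Take $q=(\frac14,\frac14,\frac12)$, $p=(\frac12,\frac14,\frac14)$ and two successive drafts. The pairs $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$ have probabilities $\frac16$, $\frac5{12}$ and $\frac5{12}$. Thus $(B_1,B_2,B_3)=(\frac7{12},1,1)$, and (7) gives $r=p$. The contour is $\pi=(\frac34,\frac3{10},1)$.

| Levels $t$ | Cut $C_t$ | Blocks | Law $v^{C_t}$ |
|---|---|---|---|
| $[0,\frac3{10})$ | $\{1,2,3\}$ | $\{1\},\{2\},\{3\}$ | $(\frac7{12},\frac5{12},0)$ |
| $[\frac3{10},\frac34)$ | $\{1,3\}$ | $\{1\},\{2,3\}$ | $(\frac7{12},\frac5{36},\frac5{18})$ |
| $[\frac34,1)$ | $\{3\}$ | $\{1,2,3\}$ | $(\frac14,\frac14,\frac12)$ |

These laws average to $p$, so the verifier always accepts. Recursive rejection sampling without replacement accepts with probability $7/8$.

The middle row shows why the tournament is needed. Tokens 2 and 3 must be selected in the ratio $1:2$. Their two draft orders have probabilities $\frac16$ and $\frac14$, so taking the first draft would give $2:3$.

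## 6 SUMMARY AND DISCUSSION

For the standard drafters, optimal verification reduces to a sort, a sweep that computes a contour, and a short tournament. The same construction implements any achievable selection law, so it also serves objectives that weight tokens unequally.

Our optimality statement concerns one position. Applying the verifier at each node of a draft tree is lossless, but need not maximise the accepted length. The polynomial in Theorem 3.7 has not been optimised, and we make no claim about wall-clock speed.

## A PROOFS AND DERIVATIONS

We use the clock representation of successive sampling. Give token $i$ an independent exponential clock of rate $q_i$. By memorylessness, the order in which the clocks ring has the law of the successive draws.

### A.1 Concavity (Proposition 3.1)

*Independent sampling.* Here $\overline{\mathbb P}(A)=1-(1-q(A))^n$ is a concave function of $q(A)$.

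*Rejective sampling.* Let $e_k(W)$ be the $k$th elementary symmetric polynomial in $(q_i)_{i\in W}$. Then
$$\overline{\mathbb P}(A)=1-\frac{e_n(\mathcal Y\setminus A)}{e_n(\mathcal Y)},\qquad s(\{x\}\mid A)=\frac{e_{n-1}(\mathcal Y\setminus(A\cup\{x\}))}{e_n(\mathcal Y)}.$$
Removing $y$ as well cannot increase the last numerator.

*Successive sampling.* Put $O=\mathcal Y\setminus(A\cup\{x,y\})$. Let $h$ range over sequences of fewer than $n$ distinct tokens of $O$, including the empty sequence. Set
$$w_h=\frac{\mathbb P(\text{the draws begin with }h)}{1-q(h)}.$$
The draws begin with $(h,x)$ with probability $w_hq_x$, and with $(h,y)$ with probability $w_hq_y$. In either case $k=n-|h|-1$ draws remain, and we generate them with fresh clocks.

Let $E_h$ be the event that at least $k$ clocks in $O\setminus h$ ring before every clock in $A$. This event involves neither $x$ nor $y$. After $(h,x)$, it implies that the remaining draws avoid $A$. After $(h,y)$, it is necessary for the remaining draws to avoid $A\cup\{x\}$. With $\Sigma=\sum_hw_h\mathbb P(E_h)$, we obtain
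$$\mathbb P\bigl(y\in S,\ S\cap(A\cup\{x\})=\emptyset\bigr)\le q_y\Sigma,$$
$$\mathbb P\bigl(x\in S,\ S\cap A=\emptyset\bigr)\ge q_x\Sigma+\mathbb P\bigl(x,y\in S,\ S\cap A=\emptyset,\ y\text{ precedes }x\bigr).$$
Dividing by $q_y$ and $q_x$ respectively proves concavity.

If $2\le n\le K-|A|$, some sequence of $n$ distinct tokens begins with $(y,x)$ and avoids $A$. Its probability is at least $q_{\min}^n$, which gives (3). ∎

### A.2 Proportional selection (Proposition 3.2)

Write $E(A,I)=\{S\cap A=\emptyset,\ S\cap I\ne\emptyset\}$, so that $\mathbb P(E(A,I))=q(I)s(I\mid A)$. We use induction on $|I|$, for all $A$ simultaneously. The case $|I|=1$ is immediate.

The coin is independent of $S$. Given its outcome, $E(A,I)$ is the disjoint union of $E(A,I_1)$ and $E(A\cup I_1,I_2)$. These are exactly the events on which the two recursive calls are made. By induction, the output lies in $S\cap I$, and each $i\in X$ is returned with probability
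$$q_i\bigl[\theta\,s(X\mid A)+(1-\theta)\,s(X\mid A\cup X')\bigr]=q_i\,s(I\mid A).$$
Likewise, each $i\in X'$ is returned with probability $cq_i$, where $c$ does not depend on $i$. All these probabilities sum to $q(I)s(I\mid A)$, so $c=s(I\mid A)$. ∎

### A.3 Nested representation (Theorem 3.3)

Statement 1 implies statement 2 because a rule can return a token of $F_j$ only when $S$ meets $F_j$. Statement 3 implies statement 1 by applying Rule $C_U$ with $U$ uniform. We now assume statement 2 and construct the contour.

*Drops.* For $w\in\mathbb R^K$, define
$$\nabla_jw=\frac{w_j}{q_j}-\frac{w_{j+1}}{q_{j+1}}\quad(j<K),\qquad\nabla_Kw=\frac{w_K}{q_K}.$$
These maps are linear, and $w_i=q_i\sum_{j\ge i}\nabla_jw$. The ordering gives $\kappa_j:=\nabla_jr\ge0$.

By (5), $\nabla_jv^C=0$ for $j\notin C$. If $j\in C$ has neighbours $a<j<b$ in $C\cup\{0,\infty\}$, then
$$\nabla_jv^C=s_{aj}-s_{jb}\ge0,\qquad v^C(F_j)=B_j.\tag{9}$$
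The inequality follows from concavity and nonnegativity of the slopes. The second identity follows by telescoping. Moreover, $s_{aj}$ is nonincreasing in $a$, and $s_{jb}$ is nonincreasing in $b$, including $b=\infty$. Hence
$$j\in C\subseteq C'\quad\Longrightarrow\quad\nabla_jv^C\ge\nabla_jv^{C'}.\tag{10}$$

*The sweep.* Give each index $j$ the budget $\kappa_j$, and start at time zero with $C=\{j:\kappa_j>0\}$. Each $j\in C$ spends its budget at rate $\nabla_jv^C$, and is removed from $C$ when the budget reaches zero. Let $\pi_j$ be its removal time, with $\pi_j=0$ if $\kappa_j=0$. The set present at time $t$ is $C_t=\{j:\pi_j>t\}$.

*The sweep ends by time one.* Put
$$w^t=r-\int_0^tv^{C_u}\,du.$$
Then $\nabla_jw^t$ is the unspent budget of $j$. It follows that $w^t\ge0$, and that $w^t_j>0$ for $j\in C_t$. Such a $j$ was present throughout $[0,t]$, so (9) and the chain constraints give
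$$0<w^t(F_j)=r(F_j)-tB_j\le(1-t)B_j.$$
Thus $t<1$. At time one all budgets are zero, so $w^1=0$. This is (6).

*Computational cost.* Store $C$ in a doubly linked list and the projected removal times in a heap. By (9), a removal changes only the rates of the two neighbours. Their budgets and keys are updated at that moment. There are at most $K$ removals, each costing $O(\log K)$. ∎

### A.4 Optimal verification (Theorem 3.4)

*Feasibility.* Induction in (7) gives $R_j\le B_j$ and $0\le r_j\le p_j$. We check that $r_j/q_j$ is nonincreasing. If $r_j=p_j$, then
$$\frac{r_{j+1}}{q_{j+1}}\le\frac{p_{j+1}}{q_{j+1}}\le\frac{r_j}{q_j}.$$
Otherwise $R_j=B_j$, and concavity gives
$$\frac{r_{j+1}}{q_{j+1}}\le\frac{B_{j+1}-B_j}{q_{j+1}}\le\frac{B_j-B_{j-1}}{q_j}\le\frac{B_j-R_{j-1}}{q_j}=\frac{r_j}{q_j}.$$
Theorem 3.3 therefore applies in the same ordering. Step 4 has law $r$, and step 5 completes it to $p$.

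*Optimality.* Unrolling $R_j=\min\{R_{j-1}+p_j,B_j\}$ gives
$$R_j=\min_{0\le l\le j}\{B_l+p(F_j\setminus F_l)\}.\tag{11}$$
The acceptance rate is at least $R_K$, while (1) and (11) give $\alpha^\star\le R_K$. This proves (8).

*Computational cost.* The tournament has at most $\lceil\log_2K\rceil$ rounds. Each round already knows $\overline{\mathbb P}(A)$ and $\overline{\mathbb P}(A\cup I)$. It needs the two new values $\overline{\mathbb P}(A\cup X)$ and $\overline{\mathbb P}(A\cup X')$, and $O(|I|)$ other operations.

For independent sampling, each value takes $O(\log n)$ operations once the mass of the set is known.

For rejective sampling, multiply the factors $1+q_iz$ modulo $z^{n+1}$, from $i=K$ downwards. This gives all $B_j$ in $O(Kn)$ operations. During the tournament, maintain the same truncated product over $\mathcal Y\setminus(A\cup I)$. A round then costs $O(|I|n)$, and the block sizes decrease geometrically. ∎

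### A.5 The converse (Proposition 3.5)

Suppose $s(\{x\}\mid A)<s(\{y\}\mid A\cup\{x\})$. List the tokens as $A$, then $x$, then $y$, then the rest. Let $v$ be the law of the first listed token that belongs to $S$. Then $v(W)\le\overline{\mathbb P}(W)$ for all $W$, with equality at $W=A\cup\{x\}$. Also $0\le v_x/q_x<v_y/q_y$.

Obtain $p$ from $v$ by moving mass $\varepsilon>0$ from $y$ to $x$, with $\varepsilon$ small enough that $p_x/q_x<p_y/q_y$. Applying (1) to $A\cup\{x\}$ gives $\alpha^\star\le1-\varepsilon$.

Every prefix $F$ in the likelihood-ratio order of $p$ that contains $x$ also contains $y$. Thus $p(F)\le v(F)\le\overline{\mathbb P}(F)$ for all prefixes, and the minimum in (8) equals one. ∎

## B SUCCESSIVE SAMPLING IN FINITE PRECISION

### B.1 Long optimal values (Proposition 3.6)

Let $M=2^{K-1}$, $q=(1,1,2,4,\dots,2^{K-2})/M$ and $n=K-1$. Let $p$ be the point mass at token 1. Then $1-\alpha^\star$ is the probability that clock 1 rings last. After rescaling time,
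$$1-\alpha^\star=\int_0^\infty e^{-t}\prod_{i=0}^{K-2}\bigl(1-e^{-2^it}\bigr)\,dt=\sum_{k=1}^{M}\frac{\pm1}{k},$$
because each subset sum of the powers of two occurs once.

Each prime in $(M/2,M]$ divides exactly one denominator in this sum, and therefore divides the reduced denominator. By the prime number theorem, the product of these primes is $e^{(1/2+o(1))M}$. ∎

### B.2 Computing hitting probabilities

From now on we assume the hypotheses of Theorem 3.7. In particular, $q_{\min}\ge2^{-L}$ and $K\le2^L$.

**Lemma B.1.** All of $B_1,\dots,B_K$, or any single value $\overline{\mathbb P}(A)$, can be computed within $2^{-d}$ in $K\cdot\mathrm{poly}(n,L,d)$ bit operations.

*Proof. An integral formula.* Let $A\ne\emptyset$. Conditioning on the time of the first ring in $A$ gives
$$\overline{\mathbb P}(A)=q(A)\int_0^\infty G_A(t)\,dt,$$
where
$$G_A(t)=e^{-q(A)t}\,\mathbb P(\text{fewer than }n\text{ clocks outside }A\text{ ring by time }t).$$
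Summing over the set of clocks that have rung,
$$G_A(t)=\sum_{W\subseteq\mathcal Y\setminus A,\ |W|<n}e^{-(1-q(W))t}\prod_{i\in W}(1-e^{-q_it}).$$
On expansion, this is a sum of at most $(2K)^n$ terms $\pm e^{-\lambda t}$ with $\lambda\in[2^{-L},1]$. We use the expansion only to bound the error.

*Quadrature.* For an integer $H\ge1$, put $t_l=e^{l/H}$. The Schwartz function $u\mapsto e^u\exp(-e^u)$ has Fourier transform $\Gamma(1-\mathrm i\omega)$, and $|\Gamma(1-\mathrm i\omega)|^2=\pi\omega/\sinh(\pi\omega)$. Poisson summation therefore gives, uniformly in $\lambda>0$,
$$\frac1H\sum_{l\in\mathbb Z}\lambda t_le^{-\lambda t_l}=1+O(e^{-H}).$$
Keep only the $O(H(H+L))$ nodes in $[e^{-H},2^Le^H]$. For $\lambda\in[2^{-L},1]$, the bound $xe^{-x}\le\min\{x,1/x\}$ shows that the discarded terms total $O(e^{-H})$.

The rule with weights $t_l/H$ thus integrates $G_A$ with error $O((2K)^n2^Le^{-H})$. It suffices to take $H=O(d+nL)$.

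*Evaluation.* At a fixed node, the number of rings outside $A$ is a sum of independent Bernoulli variables. Its probabilities at $0,\dots,n-1$ can be updated in $O(n)$ operations per token. Adding tokens in the order $K,K-1,\dots$ handles all prefixes in one pass.

Each update is a substochastic linear map, so rounding errors accumulate additively. Working with $O(H+L)$ digits suffices. ∎

### B.3 Stability of the contour

Let $r$ be given by (7), and let $\kappa$ and $\pi$ come from the sweep in Appendix A.3. For $z\in[0,\infty)^K$, define
$$\Phi_j(z)=\int_0^{z_j}\nabla_jv^{\{l:z_l>t\}}\,dt.$$
Then $\Phi(\pi)=\kappa$. Put
$$\beta_j=\nabla_jv^{\mathcal Y},\qquad m=K-n+1,\qquad N=F_m\cup\{j>m:\kappa_j>0\},\qquad\gamma=2^{-nL}.$$

For $j\le m$, inequality (3) gives $\beta_j\ge\gamma$. For $j\ge m$, we have $B_j=1$ and hence $r_j=p_j$. Thus, for $j>m$, the budget $\kappa_j=\nabla_jp$ is known exactly, and is either zero or at least $2^{-2L}\ge\gamma$. Consequently $N$ can be computed exactly, $\pi$ vanishes outside $N$, and
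$$\kappa_j+\beta_j\ge\gamma\qquad(j\in N).\tag{12}$$

**Lemma B.2 (Maximum principle).** Let $z\ge0$ vanish outside $N$, and let $\eta>0$.

1. If $\Phi_j(z)\le\kappa_j+\eta\gamma$ for all $j\in N$, then $z\le\pi+2\eta$.
2. If $\Phi_j(z)\ge\kappa_j-\eta\gamma$ for all $j\in N$, then $z\ge\pi-2\eta$.

*Proof. Two comparisons.* By (10),
$$u\le u',\quad u_j=u'_j\quad\Longrightarrow\quad\Phi_j(u)\ge\Phi_j(u').\tag{13}$$
For $u\ge0$ supported on $N$ and $c\ge0$, put $u^{(c)}=(1+c)u+c\mathbf 1_N$. Its cuts equal $N$ below level $c$, and are the rescaled cuts of $u$ thereafter. Hence, for $j\in N$,
$$\Phi_j(u^{(c)})=(1+c)\Phi_j(u)+c\,\nabla_jv^N\ge(1+c)\Phi_j(u)+c\beta_j.\tag{14}$$

*Upper bound.* Take the least $c\ge0$ with $z\le\pi^{(c)}$. If $c>0$, equality holds at some $j\in N$. By (12)–(14),
$$\kappa_j+\eta\gamma\ge\Phi_j(z)\ge\Phi_j(\pi^{(c)})\ge\kappa_j+c\gamma.$$
Thus $c\le\eta$. Since $\pi\le1$, the first claim follows.

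*Lower bound.* Take the least $c\ge0$ with $\pi\le z^{(c)}$. If $c>0$, then at some $j\in N$,
$$\kappa_j=\Phi_j(\pi)\ge\Phi_j(z^{(c)})\ge(1+c)(\kappa_j-\eta\gamma)+c\beta_j.$$
By (12), $c/(1+c)\le\eta$. Therefore $z\ge(\pi-c)/(1+c)\ge\pi-2\eta$. ∎

**Lemma B.3.** The contour $\pi$ can be computed within $2^{-d}$ in every coordinate in $K\cdot\mathrm{poly}(n,L,d)$ bit operations.

*Proof. A rounded sweep.* Put $\eta=2^{-d-2}$ and $\delta=\eta\gamma2^{-L-2}$, so that $(2^L+4)\delta\le\eta\gamma$. By (9) and (11), all rates and budgets are $O(2^L)$-Lipschitz functions of $(B_j)$ in the maximum norm. After one application of Lemma B.1, we can approximate any of them within $\delta$ by a nonnegative multiple of $\delta$.

Run the sweep with these approximations, starting from $C=N$, on the time grid $0,\delta,2\delta,\dots$. At each grid time, repeatedly remove any index whose remaining budget is less than $\delta$ times its current rate. At time 2, remove all remaining indices. Let $z$ be the vector of removal times, with $z_j=0$ outside $N$.

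The remaining budgets are multiples of $\delta^2$, so the simulation uses exact integer arithmetic on $O(d+nL)$ digits. With a heap, it jumps between removals and takes $O(K\log K)$ such operations.

*Accuracy.* No rounded budget is overspent, so for $j\in N$,
$$\Phi_j(z)\le\kappa_j+\delta+\delta z_j\le\kappa_j+3\delta.$$
Lemma B.2 gives $z\le\pi+2\eta<2$. Hence no index survives until the cutoff.

All true rates are at most $1/q_{\min}\le2^L$. Each index is therefore removed with less than $(2^L+1)\delta$ of its rounded budget unspent, and
$$\Phi_j(z)\ge\kappa_j-(2^L+4)\delta.$$
Lemma B.2 now gives $z\ge\pi-2\eta$. ∎

### B.4 Exact verification without replacement (Theorem 3.7)

*The decisions of the ideal verifier.* Sorting is exact in integer arithmetic. Realise the verifier of Theorem 3.4 with independent uniform variables. Its output is determined by $S$ and three kinds of comparison.

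1. It compares $U$ with each $\pi_j$.
2. In each tournament round, it compares a fresh uniform variable with $\theta$.
3. After declining, it compares $U'(1-R_K)$ with each $p(F_j)-R_j$, and returns the first $j$ for which the latter is larger.

*Every threshold is computable.* Lemma B.3 handles the first kind. Lemma B.1 and (11) handle the third. For the second, (4) gives
$$\theta=\frac{s(I\mid A)-s(X\mid A\cup X')}{s(X\mid A)-s(X\mid A\cup X')}.$$
The denominator equals
$$\frac{\mathbb P(S\cap A=\emptyset,\ S\cap X\ne\emptyset,\ S\cap X'\ne\emptyset)}{q(X)}.$$
Whenever this call is reached, the actual draft set avoids $A$, so $K-|A|\ge n\ge2$. Some set of $n$ tokens therefore avoids $A$ and meets both halves. The denominator is thus at least $2^{-nL}$, and Lemma B.1 computes $\theta$ within $2^{-d}$ using $O(d+nL)$ digits of the hitting probabilities.

*Refinement.* For $d=1,2,\dots$, attempt to run the verifier using the first $d$ digits of the uniform variables and thresholds computed within $2^{-d}$. Keep the same uniform variables across attempts. Abandon an attempt if its error bounds leave any comparison undecided.

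A completed attempt returns exactly the output of the ideal verifier. Since $\log_2K\le L$, attempt $d$ costs $K\cdot\mathrm{poly}(n,L,d)$ bit operations.

*Expected cost.* Attempt $d$ can fail only if the two sides of some comparison in the ideal run are within $O(2^{-d})$ of each other. For comparisons of the first two kinds, the uniform variable is independent of its threshold. Their total failure probability is $O(K2^{-d})$.

The third kind is reached with probability $\varepsilon=1-R_K$. If $\varepsilon>0$, its conditional failure probability is $O(K2^{-d}/\varepsilon)$. Its unconditional contribution is therefore also $O(K2^{-d})$.

The algorithm halts almost surely, and its expected cost is at most
$$\sum_{d\ge1}K\cdot\mathrm{poly}(n,L,d)\,\min\{1,O(K2^{-d})\}=K\cdot\mathrm{poly}(n,L).$$
Its output has the same joint law with $S$ as that of the ideal verifier. By Proposition 3.1 and Theorem 3.4, $Y\sim p$ and $\mathbb P(Y\in S)=\alpha^\star$. ∎
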